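\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\trg}{trg}
\DeclareMathOperator{\loss}{loss}
\newcommand{\frakA}{\mathfrak{A}}

\title{Delay of Strategy Identification:\\[3pt]
Sharp Bounds for Simple Directed Graphs,\\ Hardness for Errorful Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Erdmann proved that every maximal strategy in a fully controllable pure nondeterministic or pure stochastic graph with $n$ states contains an \emph{informative action release sequence} of length $n-1$. This is a list of the strategy's actions, none inferable from its predecessors. A strategy may have far more than $n-1$ actions. We ask how many of them can be released in this way.

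In a strongly connected simple directed graph, the answer is always more than half. A maximal strategy with $m$ actions contains such a sequence of length at least $\frac{n-1}{2n-3}\,m$, and one can find it in polynomial time. We also determine the worst case asymptotically at every density. For $m=\mu n^2$ it is $\varphi(\mu)n^2+o(n^2)$, where $\varphi(\mu)$ equals $\mu/2$ up to $\mu=1/4$, then $\mu-1/8$ up to $\mu=7/16$, and then $1-\mu-\sqrt{1/2-\mu}$.

With errorful control, improving on $n-1$ is computationally hard. For pure nondeterministic graphs with at most two targets per action, it is NP-hard to distinguish strategies whose longest sequence has length exactly $n-1$ from strategies that can release all of their quadratically many actions. For pure stochastic graphs with unrestricted target sets, the Exponential Time Hypothesis rules out distinguishing length at most $(1+\varepsilon)n$ from length at least $n^K$ in polynomial time, for any fixed $\varepsilon>0$ and $K\ge2$.
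\end{abstract}

\tableofcontents

\section{Introductory Examples}

\subsection{Shuttles with One Road Home}\label{shuttle}

A shuttle company has a depot $s$, a terminal $t$, and two stops, $1$ and $2$. The one-way roads are $a_i=s\to i$ and $b_i=i\to t$, an express road $d=s\to t$, and a single road home, $e=t\to s$. A dispatcher authorizes a maximal set of roads that contains no cycle. There are five such strategies:
\[
\begin{array}{c|cccccc}
 & a_1&b_1&a_2&b_2&d&e\\ \hline
\sigma&\bullet&\bullet&\bullet&\bullet&\bullet&\\
\tau_1&\bullet&&\bullet&&&\bullet\\
\tau_2&\bullet&&&\bullet&&\bullet\\
\tau_3&&\bullet&\bullet&&&\bullet\\
\tau_4&&\bullet&&\bullet&&\bullet
\end{array}
\]
Suppose the dispatcher has chosen $\sigma$ and names its roads one at a time to an observer who knows this table. In the order $a_1,a_2,b_1$, each announcement tells the observer something new. No order has four such announcements, because any three roads of $\sigma$ identify it. Three is exactly the number that Erdmann's theorem \cite{E19} guarantees for four states.

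Now let $p$ companies share $k$ stops, each company having its own depot, terminal, and road home. Consider the strategy consisting of all $2pk$ roads to and from the stops. Section~\ref{examples} shows that at most $p(k+1)$ of them can be announced informatively, which is barely more than half. The guarantee in \cite{E19} is much smaller, namely $2p+k-1$. We will see that one half is the correct worst-case fraction for strongly connected simple directed graphs, and that shuttle networks with some added roads are asymptotically extremal at every density.

\subsection{A Second Target}\label{second}

Suppose state $v$ has a reliable action $a=v\to t$ and an unreliable action $b=v\to\{t,w\}$, whose outcome an adversary selects. A maximal strategy that contains $b$ also contains $a$. Does announcing $b$ after $a$ convey anything? It does only if some strategy allows motion from $w$ to $v$ without passing through $t$.

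The unintended outcomes of other actions may make every such route cyclic. Section~\ref{nondet} arranges that a usable route exists exactly when a given Boolean formula is satisfiable. Many actions like $b$ can share the route, so one formula decides whether all of them are informative or none is.

\section{Review of Prior Work and Notation}

\subsection{Graphs and Strategies}

We use the model of \cite{E10,E19}. A \emph{graph} $G=(V,\frakA)$ has finitely many states $V$ and actions $\frakA$. Throughout, $n=|V|\ge2$. An action $v\to T$ has a source $v$ and a nonempty set $T$ of targets. Its \emph{action edges} are the transitions $v\to t$ with $t\in T$. For a set $L$ of actions, $\src(L)$ and $\trg(L)$ are the sets of all their sources and all their targets.

An action with one target is deterministic. In a \emph{pure nondeterministic} graph all other actions are nondeterministic, and in a \emph{pure stochastic} graph they are all stochastic. For these two kinds of graph, the definition of a \emph{strategy} (a convergent set of actions) amounts to the following.
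\begin{itemize}
\item In a pure nondeterministic graph, a strategy is a set of actions whose action edges contain no directed cycle.
\item In a pure stochastic graph, a strategy is a set of actions that contains no \emph{circuit}, meaning a nonempty set $\kappa$ with $\trg(\kappa)\subseteq\src(\kappa)$. The values of the transition probabilities play no role, so we take them to be uniform.
\end{itemize}
\emph{Maximal} means maximal under inclusion. The graph is \emph{fully controllable} if each nonempty $Z\subseteq V$ equals $V\setminus\src(\tau)$ for some strategy $\tau$.

A \emph{simple directed graph} has only deterministic actions, with no self-loops and no two actions sharing both source and target. Opposite actions are allowed. Such a graph is fully controllable exactly when it is strongly connected. Paths and cycles are always directed and do not repeat states.

\subsection{Informative Action Release Sequences}

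A sequence of actions $a_1,\dots,a_k$ is an \emph{informative action release sequence}, or \emph{iars}, if for each $i$ some maximal strategy contains $a_1,\dots,a_{i-1}$ but not $a_i$. We allow $k=0$. For any strategy $\xi$, define its \emph{delay} and its \emph{loss} by
\[
\delta(\xi)=\text{greatest length of an iars contained in }\xi,
\qquad \loss(\xi)=|\xi|-\delta(\xi).
\]
If $\sigma$ is maximal, then no proper prefix of an iars in $\sigma$ identifies $\sigma$. Thus $\delta(\sigma)$ measures how long identification can be postponed while every announcement remains informative.

\subsection{Earlier Results}

\begin{theorem}[Erdmann {\cite[Theorem 4]{E19}}]\label{erdmann}
Every maximal strategy $\sigma$ in a fully controllable pure nondeterministic or pure stochastic graph has $\delta(\sigma)\ge n-1$.
\end{theorem}

A proof was first sketched in \cite{E17}. Both reports also obtain length $n$ under additional hypotheses. We know of no earlier general bound that grows with the number of actions.

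For an arbitrary relation, informative sequences correspond to the covering sequences of hypergraphs studied in \cite{BGMRR,BHR}. Maximizing their length is NP-hard, and the closely related semi-induced matching problem is hard to approximate \cite{CLN}. Appendix D of \cite{E17} proves hardness of a different inference problem. These results take an explicit, unrestricted relation or graph as input. Here the relation consists of all maximal strategies of a fully controllable graph, and the question is what happens above the guaranteed value $n-1$.

Our reductions use several known ideas. The routing gadget in Section~\ref{nondet} adapts the reduction for paths avoiding forbidden pairs \cite{GMO}. Section~\ref{stoch} uses conflicts between partial assignments as in \cite{FGLSS}, grouping of constraints in the spirit of \cite{AIM,MRu}, and the triangular criterion for linear independence \cite{BF}.

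\section{Basic Tools}

We will prove four theorems. The first two concern deterministic control.

\begin{theorem}[More than Half]\label{half}
Let $\sigma$ be a strategy, maximal or not, in a strongly connected simple directed graph with $n$ states. Then
\[
\delta(\sigma)\;\ge\;\frac{n-1}{2n-3}\,|\sigma|.
\]
An iars in $\sigma$ of at least this length can be found in polynomial time.
\end{theorem}

For $n\ge4$ and $n-1\le m\le\binom n2$, let $f(n,m)$ be the least delay of a maximal strategy with $m$ actions in a strongly connected simple directed graph with $n$ states.

\begin{theorem}[Worst-Case Delay in Simple Directed Graphs]\label{profile}\
\begin{enumerate}
\item[(a)] If $m\le 2n-3$, then $f(n,m)=n-1$.
\item[(b)] If $m\ge2n-3$ and $p=\lceil m/(2n-3)\rceil$ satisfies $m\le p(2n-4p+1)$, then $f(n,m)=\big\lceil\frac{n-1}{2n-3}\,m\big\rceil$.
\item[(c)] If $2n-3\le m\le n\lfloor n/4\rfloor$, then $\frac m2+\frac m{4n-6}\le f(n,m)\le\frac m2+\frac m{2n}+1$.
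\item[(d)] Uniformly in $m$, one has $f(n,m)=\varphi(m/n^2)\,n^2+O(n^{11/6})$, where
\[
\varphi(\mu)=
\begin{cases}
\mu/2, & 0\le\mu\le 1/4,\\
\mu-1/8, & 1/4\le\mu\le 7/16,\\
1-\mu-\sqrt{1/2-\mu}, & 7/16\le\mu\le1/2.
\end{cases}
\]
\end{enumerate}
\end{theorem}

So, for simple directed graphs, the bound $n-1$ is tight precisely when $m\le2n-3$, and the largest possible loss is $(1/8+o(1))n^2$.

Theorem~\ref{half} determines the delay of each individual strategy to within a factor of two. The next two theorems show that, under standard assumptions, errorful control admits no comparable estimate computable in polynomial time.

\begin{theorem}[Hardness: Pure Nondeterministic Graphs]\label{hardn}
Fix $0<\varepsilon<1/4$. Given a fully controllable pure nondeterministic graph with at most two targets per action, and a maximal strategy $\sigma$, it is NP-hard to distinguish
\[
\delta(\sigma)=n-1\qquad\text{from}\qquad\delta(\sigma)=|\sigma|\ge(1/4-\varepsilon)n^2 .
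\]
\end{theorem}

\begin{theorem}[Hardness: Pure Stochastic Graphs]\label{hards}
Fix $\varepsilon>0$ and $K\ge2$, and assume the Exponential Time Hypothesis. Given a fully controllable pure stochastic graph and a maximal strategy $\sigma$, no algorithm running in time polynomial in the input size can distinguish
\[
\delta(\sigma)\le(1+\varepsilon)n\qquad\text{from}\qquad\delta(\sigma)\ge n^K .
\]
\end{theorem}

The following observation lets us avoid constructing maximal strategies.

\begin{lemma}[Witnesses]\label{witness}
A sequence $a_1,\dots,a_k$ is an iars if and only if each $a_i$ has a \emph{witness}: a strategy $\tau\supseteq\{a_1,\dots,a_{i-1}\}$ such that $\tau\cup\{a_i\}$ is not a strategy.
\end{lemma}

\begin{proof}
A maximal strategy that contains $a_1,\dots,a_{i-1}$ and omits $a_i$ is a witness. Conversely, any maximal strategy containing a witness omits $a_i$.
\end{proof}

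Since $\delta$ is monotone, one may also set actions aside at unit cost:
\begin{equation}\label{discard}
\loss(\xi)\le\loss(\xi')+|\xi\setminus\xi'|\qquad\text{for }\xi'\subseteq\xi .
\end{equation}

\section{The Deterministic Setting}

This section proves Theorems~\ref{half} and~\ref{profile}. Throughout, $G$ is a strongly connected simple directed graph. We build release sequences from back to front, repeatedly removing from a strategy some actions that can be released last.

\subsection{Actions Behind a Bottleneck}

\begin{definition}[Bottleneck]
A \emph{bottleneck} for a strategy $\xi$ is a pair $(F,e)$, with $\xi\subseteq F\subseteq\frakA$ and $e\in F\setminus\xi$, such that every cycle in $F$ that contains an action of $\xi$ also contains $e$. The actions \emph{behind} the bottleneck are those actions of $\xi$ that lie on cycles in $F$.
\end{definition}

Fix a bottleneck for $\xi$, and suppose the set $L$ of actions behind it is nonempty. Let $s$ be the target of $e$, and let $H$ be the strong component of $(V,F)$ containing $s$. All actions of $L$ lie in $H$. None of them enters $s$, since a cycle through such an action would enter $s$ a second time via $e$.

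Number the strong components of $H-s$ as $1,2,\dots$ in topological order. The \emph{level} of a state is the number of its component, and $s$ has level $0$. No action of $L$ lies on a cycle of $H-s$. Therefore:
\begin{equation}\label{levels}
\begin{array}{l}
\text{an action of $H$ that does not enter $s$ never lowers the level,}\\
\text{and every action of $L$ raises it.}
\end{array}
\end{equation}

\begin{construction}[Keeping and Discarding]\label{sweep}
Initially all actions of $L$ are \emph{pending}. A state is \emph{busy} if it is the source of a pending action. A state $u$ is \emph{exposed} if $H$ has a path from $s$ to $u$ on which no state other than $u$ is busy. While some action is pending, perform the following round.
\begin{enumerate}
\item Choose an exposed busy state $u$ of highest level. One exists: take the first busy state on any path from $s$ to a busy state.
\item Consider the pending actions with source $u$. If some of them have targets that are not busy, \emph{keep} exactly those. Otherwise keep any one of them. \emph{Discard} the rest, which cease to be pending.
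\item Remove the kept actions from the pending set one at a time, in nondecreasing order of the distance in $H$ from their targets to $s$.
\end{enumerate}
\end{construction}

\begin{lemma}[Few Actions are Discarded]\label{count}
The number $c$ of discarded actions satisfies
\[
c\le|\src(L)\cap\trg(L)|\qquad\text{and}\qquad c\le\frac{n-2}{2n-3}\,|L| .
\]
\end{lemma}

\begin{proof}
Suppose $u\to w$ is discarded. At the start of that round, $w$ is busy and has higher level than $u$, so $w$ is not exposed. At the end of the round $u$ is no longer busy, so $w$ is exposed. Exposed states stay exposed, and $G$ is simple. Hence the discarded actions have distinct targets, all in $\src(L)$. This proves the first bound.

Let $q=|\src(L)|$. The state chosen in the first round was exposed from the start, so $c\le q-1$. There are $q$ rounds and each keeps an action, so $|L|-c\ge q$. Finally $q\le n-1$, since $L$ is acyclic. Thus $c/|L|\le(q-1)/(2q-1)\le(n-2)/(2n-3)$.
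\end{proof}

\begin{lemma}[Kept Actions are Informative]\label{kept}
Any iars in $\xi\setminus L$, followed by the kept actions in reverse order of removal, is an iars. In particular,
\[
\loss(\xi)\le\loss(\xi\setminus L)+c .
\]
\end{lemma}

\begin{proof}
Let $a=u\to v$ be a kept action, and let $L'$ be the pending set just after its removal. Every action preceding $a$ in the sequence lies in $(\xi\setminus L)\cup L'$. Let $P$ be a path from $s$ to $u$ showing that $u$ was exposed at the start of its round. Let $Q$ be a shortest path in $H$ from $v$ to $s$. We claim that
\[
\tau=(\xi\setminus L)\cup L'\cup P\cup Q
\]
is a witness for $a$.

By \eqref{levels}, the states of $P$ have level at most that of $u$, while the states of $Q$ other than $s$ have higher level. So $Q$ followed by $P$ is a path from $v$ to $u$, and $a$ closes it to a cycle.

It remains to show that $\tau$ is acyclic. Since $\tau\subseteq F$, no action of $\xi\setminus L$ lies on a cycle in $\tau$. We may therefore consider only $\tau_0=L'\cup P\cup Q$.

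A cycle in $\tau_0$ that avoids $s$ has constant level, so it uses no action of $L'$. It would then lie within the path $Q\cup P$, which is impossible.

To exclude cycles through $s$, let $Y$ be the set of targets of the actions in $L'$ with source $u$. If $Y\neq\emptyset$, then the round kept at least two actions, so no state of $Y$ is busy. Each state of $Y$ differs from $v$ and is at least as far from $s$ as $v$ is, so $Q$ avoids $Y$.

Let $X$ consist of $Y$ and the states of $P$. No action of $Q$ has its source in $X$. An action of $L'$ with source in $X$ has source $u$ and target in $Y$. Hence no action of $\tau_0$ leaves $X$, and a cycle through $s$ must stay in $X$. But the only action of $\tau_0$ entering $s$ is the last action of $Q$, whose source is outside $X$.
\end{proof}

\subsection{Releasing More than Half}

\begin{proof}[Proof of Theorem~\ref{half}]
Let $\xi$ be a nonempty strategy. Add the actions of $\frakA\setminus\xi$ to it one at a time, stopping as soon as some action of $\xi$ lies on a cycle. This must happen, because $G$ is strongly connected. Let $F$ be the resulting set and $e$ the last action added. Then $(F,e)$ is a bottleneck for $\xi$, with $L\ne\emptyset$. By Lemmas~\ref{count} and~\ref{kept},
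\[
\loss(\xi)\le\loss(\xi\setminus L)+\frac{n-2}{2n-3}\,|L| .
\]
Induction on $|\xi|$ gives $\loss(\sigma)\le\frac{n-2}{2n-3}|\sigma|$, which is the stated bound. The sequence is assembled from at most $|\sigma|$ runs of Construction~\ref{sweep}, each taking polynomial time.
\end{proof}

The same induction, with the first bound of Lemma~\ref{count} in place of the second, proves:

\begin{corollary}[One-Step Strategies]\label{onestep}
If $\src(\xi)\cap\trg(\xi)=\emptyset$, then $\loss(\xi)=0$.
\end{corollary}

\subsection{Clearing All Paths Between Two States}

For dense strategies we need a step that can remove quadratically many actions at linear cost. The step below may pass through many bottlenecks, but it charges each state at most twice.

\begin{lemma}[Clearing Paths]\label{interval}
Let $\sigma$ be a strategy, let $\xi\subseteq\sigma$, and let $x,y\in V$. There is a set $\xi'\subseteq\xi$ such that no action of $\xi'$ lies on a path in $\sigma$ from $x$ to $y$, and
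\[
\loss(\xi)\le\loss(\xi')+2n .
\]
\end{lemma}

\begin{proof}
Write $u\leadsto v$ if $\sigma$ contains a possibly empty path from $u$ to $v$. Choose a path in $G$ from $y$ to $x$ with as few actions outside $\sigma$ as possible. Let those actions be $e_1,\dots,e_h$, in order, with $e_i=t_i\to s_i$. Then $s_i\leadsto t_{i+1}$ for $i<h$. By minimality,
\begin{equation}\label{noshortcut}
s_r\leadsto t_p\quad\text{implies}\quad p\le r+1 .
\end{equation}
Put $F_i=\sigma\cup\{e_i,\dots,e_h\}$, so that $F_{h+1}=\sigma$. If $a\in\sigma$ lies on a cycle in $F_1$, define its \emph{stage} to be the largest $i$ for which it lies on a cycle in $F_i$. Then $i\le h$, and every cycle through $a$ in $F_i$ contains $e_i$. Every action on a path in $\sigma$ from $x$ to $y$ has a stage.

\smallskip
\emph{Claim: The actions with a given target $w$ have at most two different stages.}

Let $i$ be the largest of these stages. Then $w$ lies on a cycle in $F_i$ that contains $e_i$. Following that cycle from $w$ to its first action outside $\sigma$ shows that $w\leadsto t_p$ for some $p\ge i$.

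Suppose $a=u\to w$ has stage $j<i$. On a cycle through $a$ in $F_j$, let $e_r$ be the last action outside $\sigma$ before $a$. Then $s_r\leadsto u\leadsto t_p$, so $r\ge i-1$ by \eqref{noshortcut}. If $r\ge i$, one could travel within $F_i$ from $w$ to $s_i$, then along the chosen path to $s_r$, and then to $u$. That would give $a$ stage at least $i$. Therefore $r=i-1$.

Thus $w$ can reach $s_{i-1}$ in $F_j$. It cannot do so in $F_{j+1}$, since $s_{i-1}\leadsto u$ and $a$ lies on no cycle in $F_{j+1}$. These two facts determine $j$ from $w$ alone, proving the claim.

\smallskip
Let $L_i$ be the set of actions of $\xi$ with stage $i$. Then $(F_i,e_i)$ is a bottleneck for $\xi\setminus(L_{i+1}\cup\dots\cup L_h)$, and $L_i$ is the set of actions behind it. Apply Lemmas~\ref{count} and~\ref{kept} for $i=h,\dots,1$, skipping empty sets $L_i$. With $\xi'=\xi\setminus\bigcup_iL_i$, we obtain
\[
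\loss(\xi)\le\loss(\xi')+\sum_i|\trg(L_i)|\le\loss(\xi')+2n .\qedhere
\]
\end{proof}

\subsection{Dense Strategies}

Define $g(x)=x(n-2x)$ for $0\le x\le n/4$, and $g(x)=n^2/8$ for $x\ge n/4$. This function is nondecreasing, has slope at most $n$, and satisfies $g(x)\ge x(n-2x)$ for all $x\ge0$.

\begin{lemma}[Loss of a Dense Strategy]\label{dense}
Let $\sigma$ be a strategy with $m$ actions, and let $\rho=\sqrt{n^2/2-m}$. Then $\loss(\sigma)\le g(\rho)+O(n^{11/6})$.
\end{lemma}

\begin{proof}
Let $d=n^{2/3}$, and measure degrees in $\sigma$. Let $A$ be the set of states with in-degree less than $d$. Let $B$ be the set of remaining states with out-degree less than $d$. Put $W=V\setminus(A\cup B)$ and $p=\min(|A|,|B|)$. Starting from $\sigma$, we remove actions in three steps.

\emph{Step 1.} An action $u\to v$ of $\sigma$ with $u,v\in W$ lies on a path $x\to u\to v\to y$ in $\sigma$ for at least $d^2$ of the $n^2$ pairs $(x,y)$. By averaging, one application of Lemma~\ref{interval} can remove at least the fraction $n^{-2/3}$ of those actions within $W$ that still remain. After at most $\lceil 2n^{2/3}\ln n\rceil$ applications, none remains. The total cost is $O(n^{5/3}\log n)$.

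\emph{Step 2.} Use \eqref{discard} to remove all actions with target in $A$ or source in $B$. This costs at most $nd$. Each remaining action goes from $A$ to $W$, from $W$ to $B$, or from $A$ to $B$.

\emph{Step 3.} If $|A|\le|B|$, remove the actions from $A$ to $W$. Otherwise remove those from $W$ to $B$. This costs at most $p|W|\le p(n-2p)\le g(p)$.

What remains has loss zero, by Corollary~\ref{onestep}. Hence $\loss(\sigma)\le g(p)+O(n^{5/3}\log n)$.

At most $nd$ actions of $\sigma$ lie within $A$ or within $B$, and every other pair of states carries at most one action of $\sigma$. Since $p\le n/2$,
\[
m\le\binom n2-2\binom p2+nd\le\frac{n^2}2-p^2+n^{5/3}.
\]
So $p\le\rho+n^{5/6}$, and $g(p)\le g(\rho)+n^{11/6}$.
\end{proof}

\subsection{Examples that Attain the Bounds}\label{examples}

\begin{construction}[Shuttle Networks]\label{network}
Let $p\ge1$ and $k=n-2p\ge1$. Take states $s_1,\dots,s_p$ and $t_1,\dots,t_p$, together with a linearly ordered set $W$ of $k$ states. Choose nonempty sets $W_1,\dots,W_p\subseteq W$, with $W_1=W$. Let $\sigma$ consist of:
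\begin{enumerate}
\item the actions $s_j\to w$ and $w\to t_j$, for all $j$ and all $w\in W_j$;
\item any selection of \emph{optional} actions, these being $s_i\to t_j$ for $1\le i,j\le p$, and $w\to w'$ for $w<w'$ in $W$.
\end{enumerate}
The graph's actions are those of $\sigma$, together with $e_j=t_j\to s_j$ for $j=1,\dots,p$.
\end{construction}

The states $W\cup\{s_1,t_1\}$ are mutually reachable, and each $e_j$ lies on a triangle through $W$. So the graph is strongly connected. The set $\sigma$ is acyclic, and the same triangles show that it is maximal.

Let $E_j$ consist of the $2|W_j|$ actions with index $j$ in item 1, along with $s_j\to t_j$ if that action is present. The sets $E_j$ are pairwise disjoint.

\begin{lemma}[Each Shuttle Loses About Half]\label{upper}
An iars in $\sigma$ contains at most $|W_j|+1$ actions of $E_j$.
\end{lemma}

\begin{proof}
Action $e_j$ is the only action entering $s_j$ and the only action leaving $t_j$. So every cycle that meets $E_j$ contains $e_j$. A witness for the last action of $E_j$ in the sequence therefore contains $e_j$. Being acyclic, the witness omits $s_j\to t_j$ and contains at most one action of each pair $s_j\to w$, $w\to t_j$. It also contains all earlier actions of the sequence.
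\end{proof}

\begin{proof}[Proof of Theorem~\ref{profile}]
(a) The lower bound is Theorem~\ref{erdmann}. For the upper bound, let $r=m-n+2$, so $1\le r\le n-1$. Let $\sigma$ consist of $r$ internally disjoint paths from a state $s$ to a state $t$, covering all $n$ states, with at most one path of length one. Then $|\sigma|=m$. Add the action $t\to s$ to form the graph. Every witness contains $t\to s$, and so omits an action from each path. Hence $\delta(\sigma)\le m-r+1=n-1$.

\smallskip
(b) and (c) The lower bounds follow from Theorem~\ref{half}, since $\frac{n-1}{2n-3}m=\frac12\big(m+\frac m{2n-3}\big)$.

For the upper bounds, suppose $p\ge1$, $k=n-2p\ge1$, and $2n-3\le m\le p(2k+1)$. The integer $q=\lceil(m-p)/2\rceil$ satisfies $k+p-1\le q\le pk$. We can therefore choose the sets in Construction~\ref{network} with $\sum_j|W_j|=q$. Include $m-2q\in\{p-1,p\}$ of the actions $s_j\to t_j$, and no other optional actions. Then $\sigma=\bigcup_jE_j$ has $m$ actions, and Lemma~\ref{upper} gives
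\[
f(n,m)\le q+p=\lceil(m+p)/2\rceil .
\]
For (b), use $p=\lceil m/(2n-3)\rceil$. The hypothesis $m\le p(2k+1)$ forces $k\ge1$, and the displayed bound equals $\lceil\frac{n-1}{2n-3}m\rceil$. For (c), use $p=\lceil m/n\rceil\le n/4$, for which $2k+1>n$.

\smallskip
(d) With $\rho=\sqrt{n^2/2-m}$, direct substitution gives
\[
\varphi(m/n^2)\,n^2=m-\min\{m/2,\;g(\rho)\}.
\]
The lower bound on $f$ thus follows from Theorem~\ref{half} and Lemma~\ref{dense}.

For the upper bound we may assume $m\ge2n-4$, since otherwise both sides are $O(n)$. Let $p$ be the largest integer with $1\le p\le n/4$ and
\[
2p(n-2p)\le m\le\binom n2-p(p-1).
\]
The value $p=1$ qualifies. Take every $W_j$ equal to $W$. The two displayed bounds are then the sizes of $\sigma$ with none and with all of the optional actions, so we can arrange $|\sigma|=m$. By Lemma~\ref{upper}, $\loss(\sigma)\ge p(k-1)=g(p)-p$.

Since $p+1$ does not qualify, one of three cases holds:
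\begin{itemize}
\item $p+1>n/4$, so that $g(p+1)\ge g(\rho)$;
\item $g(p+1)>m/2$;
\item $\rho^2<p(p+1)+n/2$, so that $\rho\le p+1+\sqrt n$.
\end{itemize}
In each case $g(p)\ge\min\{m/2,g(\rho)\}-O(n^{3/2})$, as required.
\end{proof}

\section{The Nondeterministic Setting}\label{nondet}

This section proves Theorem~\ref{hardn} by developing the example of Section~\ref{second}.

\subsection{A Formula as a Route}

\begin{construction}[Formula Graph]\label{formula}
Let $\Phi$ be a 3-CNF formula with variables $x_1,\dots,x_\nu$ and clauses $C_1,\dots,C_\ell$, and let $N\ge1$. The states are $v_1,\dots,v_N$, $w_1,\dots,w_N$, and the following \emph{spine}, listed from left to right:
\[
y_0,\;x_1,\;\bar x_1,\;y_1,\;\dots,\;x_\nu,\;\bar x_\nu,\;y_\nu=z_0,\;z_1,\;\dots,\;z_\ell,\;t .
\]
Thus $n=2N+3\nu+\ell+2$. There are four kinds of actions.
\begin{enumerate}
\item \emph{Tree actions:} $a_i=v_i\to t$ for each $i$; $y_0\to w_j$ for each $j$; and an action from each spine state other than $y_0$ to its left neighbor. There are $n-1$ tree actions.
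\item \emph{Probes:} $b_{ij}=v_i\to\{t,w_j\}$ for all $i,j$.
\item \emph{Returns:} $t\to v_i$ for each $i$; $w_j\to y_0$ for each $j$; and $y_0\to t$.
\item \emph{Route actions:} $y_{r-1}\to\lambda$ and $\lambda\to y_r$ for each $r$ and each $\lambda\in\{x_r,\bar x_r\}$; \ $z_{l-1}\to\{z_l,\bar\lambda\}$ for each literal $\lambda$ of each clause $C_l$; and $z_\ell\to v_i$ for each $i$.
\end{enumerate}
Let $\sigma$ consist of the tree actions and the probes.
\end{construction}

The tree actions and returns form a strongly connected directed graph, so the graph is fully controllable. The set $\sigma$ is acyclic. Every other action has a target from which tree actions lead back to its source, so $\sigma$ is a maximal strategy.

\begin{lemma}[Routes Encode Assignments]\label{route}
Suppose the action edges of some strategy $\tau$ contain a path from some $w_j$ to some $v_i$ that avoids $t$. Then $\Phi$ is satisfiable.
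\end{lemma}

\begin{proof}
The path begins with $w_j\to y_0$. It visits no other state $w_{j'}$, since it would then return to $y_0$. It therefore stays in the spine until it leaves from $z_\ell$.

To pass to the right of $y_{r-1}$, the path must move to $x_r$ or $\bar x_r$. So it visits a literal of every variable before it visits any $z_l$. For each variable, declare one such literal true.

To pass to the right of $z_{l-1}$, the path must use some action $z_{l-1}\to\{z_l,\bar\lambda\}$ of $\tau$, with $\lambda\in C_l$. If $\bar\lambda$ had been declared true, the action edge $z_{l-1}\to\bar\lambda$ would close a cycle in $\tau$. Hence $\lambda$ is true, and $C_l$ is satisfied.
\end{proof}

\subsection{The Two Possible Delays}

\begin{lemma}[Unsatisfiable Formulas]\label{unsat}
If $\Phi$ is unsatisfiable, then $\delta(\sigma)=n-1$.
\end{lemma}

\begin{proof}
Let $\tau$ be a maximal strategy. If $b_{ij}\in\tau$, then $a_i\in\tau$, since $a_i$ adds no new action edge. Suppose instead that $a_i\in\tau$ and $b_{ij}\notin\tau$. By maximality, the edge $v_i\to w_j$ closes a cycle, so $\tau$ has a path from $w_j$ to $v_i$. That path avoids $t$, since otherwise $a_i$ would close a cycle. This contradicts Lemma~\ref{route}.

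Hence $a_i,b_{i1},\dots,b_{iN}$ lie in exactly the same maximal strategies, and an iars contains at most one of them. So $\delta(\sigma)$ is at most the number of tree actions, which is $n-1$. Theorem~\ref{erdmann} gives equality.
\end{proof}

\begin{lemma}[Satisfiable Formulas]\label{sat}
If $\Phi$ is satisfiable, then $\delta(\sigma)=|\sigma|=n-1+N^2$.
\end{lemma}

\begin{proof}
Release first the actions $a_i$, then the probes, and then the remaining tree actions. We give a witness for each.

For $a_i$, use $\{a_{i'}\mid i'\ne i\}\cup\{t\to v_i\}$.

For $b_{ij}$, fix a satisfying assignment with true literals $\lambda_1,\dots,\lambda_\nu$. Consider the path
\[
w_j\to y_0\to\lambda_1\to y_1\to\dots\to\lambda_\nu\to z_0\to z_1\to\dots\to z_\ell\to v_i ,
\]
using at $z_{l-1}$ the action for a true literal of $C_l$. That action's second target is a false literal, which is not on the path. Let $\tau$ consist of the path's actions, all of $a_1,\dots,a_N$, and all probes except $b_{ij}$. List the states $v_{i'}$ with $i'\ne i$ first, then the states of the path in order, then all others. Every action edge of $\tau$ goes forward in this list, so $\tau$ is a strategy. Adding $b_{ij}$ closes a cycle.

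For a tree action $a$ within the spine, use $(\sigma\setminus\{a\})\cup\{y_0\to t\}$. For $a=y_0\to w_j$, use $(\sigma\setminus\{a\})\cup\{w_j\to y_0\}$. These are witnesses because $\sigma$ has exactly one path from $t$ to $y_0$, and exactly one from $y_0$ to $w_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hardn}]
Take $N=c(3\nu+\ell+2)$, with the integer $c$ so large that $c^2/(2c+1)^2\ge1/4-\varepsilon$. Then $N^2\ge(1/4-\varepsilon)n^2$, and Construction~\ref{formula} takes polynomial time. Lemmas~\ref{unsat} and~\ref{sat} give a reduction from 3-SAT.
\end{proof}

\paragraph{Comments:}
(i) Unless $\mathrm P=\mathrm{NP}$, any valid lower bound on delay that is computable in polynomial time must return at most $n-1$ on some of these strategies, even though all their actions can be released.
(ii) The gap is the widest possible, up to a factor of about two. In a pure nondeterministic graph, each action of an iars must contribute a new action edge, since otherwise it has no witness. So every strategy has delay at most $\binom n2$.

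\section{The Stochastic Setting}\label{stoch}

This section proves Theorem~\ref{hards}. We use the Exponential Time Hypothesis in its standard equivalent form \cite{IPZ}: satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$. We also need the following form of the PCP theorem.

\begin{theorem}[Moshkovitz and Raz \cite{MR}]\label{pcp}
For each fixed $\eta>0$, there are a finite alphabet $\Sigma$ and a polynomial-time algorithm that turns a 3-CNF formula with $N$ clauses into $M\le N^{1+o(1)}$ constraints, each on two $\Sigma$-valued variables. If the formula is satisfiable, then some assignment satisfies all the constraints. Otherwise no assignment satisfies more than $\eta M$ of them.
\end{theorem}

\subsection{Partial Assignments as States}

Let $h_2$ be the binary entropy function. Fix $0<\eta<1/4$ with $h_2(2\eta)<1/K$, and apply Theorem~\ref{pcp} to a formula $\Phi$. By repeating the list of constraints, we may assume that $M$ exceeds any desired constant.

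Split the constraints as evenly as possible into $k=\lceil M^{2/3}\rceil$ groups. Each group has at least $M/(2k)$ and at most $\lceil M^{1/3}\rceil$ constraints. A \emph{view} consists of a group and an assignment to that group's variables satisfying all its constraints. Write $i(p)$ for the group of view $p$. A \emph{clash} is a pair of views that disagree on some variable. The numbers of views and clashes are both $2^{O(\sqrt k)}$.

\begin{construction}[View Graph]\label{view}
The states are a hub $v$, two states $p^0,p^1$ for each view $p$, one state for each clash, and enough padding states to make $n=\lfloor2^{k/K}\rfloor$. The actions are:
\begin{enumerate}
\item $v\to u$, for each state $u\ne v$;
\item $d_{e,p}=e\to\{v,p^0,p^1\}$, for each clash $e$ and each of its two views $p$;
\item a \emph{probe} $b_c=v\to T_c$ for each $c\in\{0,1\}^k$, where
\[
T_c=V\setminus\big(\{v\}\cup\{p^{\,1-c_{i(p)}}\mid p\text{ a view}\}\big);
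\]
\item $u\to v$, for each state $u\ne v$ that is not a clash.
\end{enumerate}
Let $\sigma$ consist of the actions in items 1--3.
\end{construction}

Every action with source other than $v$ has $v$ as a target. Consequently:
\begin{equation}\label{hub}
\text{every circuit contains an action with source }v .
\end{equation}

The graph is fully controllable. Given nonempty $Z\subseteq V$, choose one action at each state outside $Z$, using an action $v\to z$ with $z\in Z$ if $v\notin Z$. By \eqref{hub}, the chosen set contains no circuit.

A circuit in $\sigma$ could contain no action $d_{e,p}$, because $p^0\notin\src(\sigma)$. Its only source would then be $v$, which is impossible. So $\sigma$ is a strategy. It is maximal, since each action in item 4 forms a circuit with one in item 1.

\subsection{Counting Informative Probes}

\begin{lemma}[Satisfiable Formulas]\label{ssat}
If $\Phi$ is satisfiable, then every ordering of the $2^k$ probes is an iars.
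\end{lemma}

\begin{proof}
An assignment satisfying all constraints gives views $p_1,\dots,p_k$, one for each group, no two of which clash. Fix $c$, and let $U=\{p_i^{\,1-c_i}\mid 1\le i\le k\}$.

Let $\gamma$ contain the actions of item 4 with sources outside $U$, together with one action $d_{e,q}$ for each clash $e$, chosen so that $q\notin\{p_1,\dots,p_k\}$. Then $\gamma\cup\{b_c\}$ has source set $V\setminus U$ and no target in $U$. So it is a circuit.

On the other hand, each probe $b_{c'}$ with $c'\ne c$ has a target in $U$. By \eqref{hub}, the set $\gamma\cup\{b_{c'}\mid c'\ne c\}$ contains no circuit. It is therefore a witness for $b_c$ in any ordering.
\end{proof}

\begin{lemma}[Unsatisfiable Formulas]\label{sunsat}
If $\Phi$ is unsatisfiable, then an iars in $\sigma$ contains at most $2^{h_2(2\eta)k}$ probes.
\end{lemma}

\begin{proof}
Let $b_c$ be a probe in the sequence, with witness $\tau$. Choose a circuit $\kappa\subseteq\tau\cup\{b_c\}$. It contains $b_c$, so $X=\src(\kappa)$ contains $T_c$. Call a view $p$ \emph{open} if $\{p^0,p^1\}\not\subseteq X$. Let $I_c$ be the set of groups that have an open view.

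Every clash $e$ lies in $T_c$, so $\kappa$ contains an action $d_{e,p}$, and that view $p$ is not open. Hence no two open views clash, and they all extend to a single assignment. This assignment satisfies at least $|I_c|M/(2k)$ constraints. Therefore $|I_c|\le2\eta k$.

Suppose an earlier probe $b_{c'}$ has $c'_i=c_i$ for all $i\in I_c$. Every state in $T_{c'}\setminus T_c$ then belongs to a view that is not open, so $T_{c'}\subseteq X$. Replacing $b_c$ by $b_{c'}$ in $\kappa$ gives a circuit in $\tau$, a contradiction.

Consider the multilinear polynomial
\[
P_c(z)=\prod_{i\in I_c}\big(c_iz_i+(1-c_i)(1-z_i)\big).
\]
We have $P_c(c)=1$, and we have just shown that $P_c(c')=0$ for every earlier probe $b_{c'}$. The matrix of these values is triangular with nonzero diagonal, so the polynomials $P_c$ are linearly independent. They have degree at most $2\eta k$. Their number is thus at most $\sum_{j\le2\eta k}\binom kj\le2^{h_2(2\eta)k}$.
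\end{proof}

\begin{proof}[Proof of Theorem~\ref{hards}]
If $\Phi$ is satisfiable, then $\delta(\sigma)\ge2^k\ge n^K$, by Lemma~\ref{ssat}. Otherwise, counting all actions in items 1 and 2 and applying Lemma~\ref{sunsat},
\[
\delta(\sigma)\le(n-1)+2^{O(\sqrt k)}+2^{h_2(2\eta)k}\le(1+\varepsilon)n
\]
for large $k$, since $h_2(2\eta)<1/K$. The graph can be written down in time $2^{O(k)}N^{O(1)}$, and $k\le N^{2/3+o(1)}$. A polynomial-time algorithm distinguishing the two cases would therefore decide satisfiability of $\Phi$ in time $2^{o(N)}$.
\end{proof}

\paragraph{Comment:}
Compared with Theorem~\ref{hardn}, this theorem has a wider gap, but it uses a stronger hypothesis and large target sets, and its threshold is $(1+\varepsilon)n$ rather than $n-1$. We do not know whether deciding $\delta(\sigma)\ge n$ is NP-hard for pure stochastic graphs.

\end{document}
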